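# The Probe Dimension Needed to Certify Robust Stability of Quantum Systems with Nonlinear Dynamic Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a class of exosystems is needed in the quantum small gain theorem for dynamic uncertainties. The perturbation Hamiltonians are affine in the plant variables, and their hidden modes start in the vacuum. The exosystems are probes with a $D$-level quantum register, unlimited classical memory, and feedback from photon counting. Suppose that the photon counts confine the uncertainty to known blocks of at most $d$ Fock states. If $D\ge d$, a finite horizon integral quadratic constraint for these probes and a strict bounded real condition imply robust mean square stability. If $d\ge 8D+13$, even zero gain fails to imply it. This failure occurs with three lossy hidden modes, for every stable linear plant with a nonzero transfer function. With one further lossless mode, a single Hamiltonian has zero gain against all finite dimensional probes and destabilizes all such plants in mean square. The results are illustrated on an optical parametric amplifier.

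## I. Introduction

Small gain conditions have been obtained for quantum feedback networks in [2], and for linear quantum systems with static Hamiltonian perturbations in [3]. Petersen [1] treats dynamic uncertainties, for which the perturbation Hamiltonian involves hidden modes. These must satisfy a quantum stochastic integral quadratic constraint (QSIQC) whenever they are connected to an exosystem from a suitable class, in the sense of James and Gough [4].

The class is left unspecified in [1]. The proof there applies the QSIQC with the plant itself as the exosystem, whereas the example, which is linear, checks it by a transfer function calculation. For deterministic classical systems the distinction is immaterial, because a signal generator can replay any closed loop signal. It would greatly strengthen [1] if classical drives, or at least small quantum probes, also sufficed for nonlinear quantum uncertainties.

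We determine how far this improvement can go. Our perturbation Hamiltonians are affine in the plant variables, and the hidden modes start in the vacuum. A probe has $D$ quantum levels and unlimited classical resources. It is coupled in place of the plant, and it counts the photons which the uncertainty emits. The size of an uncertainty is measured by its *width* $d$, which bounds the dimension of its state space once these counts are known.

Theorem 1 shows that $D\ge d$ suffices for a finite horizon form of the QSIQC, with no loss in its constants. Theorem 2 shows that for $D\le(d-13)/8$, no gain bound gives robust stability for any stable plant with a nonzero transfer function. Thus, with three lossy hidden modes, the required probe dimension is of exact order $d$. Theorem 3 drops the bound on the width and adds a lossless mode. It gives one uncertainty whose average output power is zero for every finite dimensional probe, and which destabilizes every such plant.

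The closest results we know concern channel discrimination. For one use of a channel, an ancilla as large as the input suffices, while smaller ones can be much worse; see [5] and [6, Proposition 5 and Theorem 7]. The purification idea behind the first fact also underlies Theorem 1. Adaptive testers with bounded memory are studied in [6], [7], and quantum memory in Gaussian environments is witnessed in [8]. Classical Gaussian dephasing can require infinite memory [9], but here such noise is a probe with $D=1$. Our problem differs in that the interaction is autonomous and continuous in time, its power enters the constraint, and the plant may be arbitrarily noisy.

The construction borrows the coin flip between a path question and an interference question from the duality games of [10]. It borrows the use of limited quantum storage from [11], and the idea of timing operations by dissipation from [12].

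## II. Uncertain Quantum Systems and Finite Dimensional Probes

Following [1], the system is described by a triple $(S,L,H)$ with $S=I$, $L=[L_a^T\ L_b^T]^T$, $H=H_a+f$, and vacuum input fields. The plant has a vector $x$ of self-adjoint quadratures with $[x,x^T]=i\Theta$, where $\Theta$ is the standard symplectic matrix. The Hamiltonian $H_a$ is a quadratic form in $x$, and $L_a$ is linear in $x$. The hidden modes $b_i$ have coupling operators $L_{b,i}=\sqrt{\kappa_i}\,b_i$ with $\kappa_i\ge0$. They start in the vacuum, and the plant starts in any state with $\langle x^Tx\rangle<\infty$. An asterisk denotes the adjoint of an operator or a matrix, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

Let $E$ be a real matrix with rows $E_1,E_2$. Put $z_\alpha=E_\alpha x$ and $z=z_1+iz_2$. The perturbation Hamiltonian is

$$f=H_b+zw^*+z^*w, \tag{1}$$

where $H_b=H_b^*$ and $w$ act on the hidden modes. In the notation of [1], $w_1=w$ and $w_2=0$, so the second derivative constraint of [1] holds automatically. The plant satisfies

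$$dx=Ax\,dt+B\begin{bmatrix}\operatorname{Re}w\\ \operatorname{Im}w\end{bmatrix}dt+d\mathcal N,\qquad B=2\Theta E^T, \tag{2}$$

where the real matrix $A$ and the quantum Wiener process $\mathcal N$ are determined by $H_a$ and $L_a$. Its transfer function is $G(s)=E(sI-A)^{-1}B$.

We call the plant *stable* if $A$ is Hurwitz. In that case, variation of constants shows that $\xi(t)=\langle x(t)^Tx(t)\rangle^{1/2}$ satisfies

$$\xi(t)\le c_1\Big(e^{-c_0t}\xi(0)+1+\int_0^t\|w(s)\|\,ds\Big). \tag{3}$$

This also holds for time dependent $f$. The constants $c_0>0$ and $c_1\ge1$ are uniform on compact sets of stable plants, where a plant is identified with the coefficients of $H_a$, $L_a$ and $E$.

We use the standard photon counting representation [13]. A record $\omega$ lists the times and channels of the counts in the output fields of the hidden modes. Between counts, the unnormalized conditional state evolves with $H_b$ replaced by
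$$\tilde H=H_b-\tfrac i2\sum_iL_{b,i}^*L_{b,i}.$$
A count in channel $i$ applies $L_{b,i}$. Expectations are obtained by summing over channels and integrating over ordered count times, which we denote by $\int d\omega$.

**Definition 1.** A *$D$-level probe* replaces the plant by a register $\mathbb C^D$ and observes the counts. At each count, and at a locally finite set of sampling times, it may apply any quantum instrument with finitely many outcomes to its register. Between these times it chooses a register Hamiltonian and a $D\times D$ matrix $z(t)$ to be used in (1), both piecewise continuous in time. All choices may depend measurably on a random seed and on all earlier counts and outcomes.

No amplitude bound is imposed. The case $D=1$ consists of the classical drives with counting feedback, and a probe can imitate any smaller one.

**Definition 2.** The Hamiltonian (1) has *width at most $d$* if there is a finite set $\mathcal S$ of Fock states, containing the vacuum and partitioned into blocks of at most $d$ states, such that:

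1. $H_b$ and $w$ are block diagonal and vanish outside $\mathcal S$;
2. each $b_i$ maps the span of each block into the span of a single block.

For example, a single mode on which $f$ involves only the lowest $d$ levels has width at most $d$.

Given $\gamma>0$ and $\delta_1>0$, let $\mathcal W(d,D)$ be the set of Hamiltonians of width at most $d$ for which there is a constant $\delta_0$ such that

$$\int_0^T\langle ww^*\rangle\,dt\le\frac1{\gamma^2}\int_0^T\langle zz^*\rangle\,dt+\delta_1T+\delta_0 \tag{4}$$

for all $T>0$ and all $D$-level probes. Dividing by $T$ and taking the upper limit gives the QSIQC of [1] for this class of exosystems. The stability notion is also that of [1].

**Definition 3.** The system is *robustly mean square stable* for a set $\mathcal W$ if there is a constant $c$ such that every $f\in\mathcal W$ gives
$$\limsup_{T\to\infty}\frac1T\int_0^T\langle x^Tx\rangle\,dt\le c.$$

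## III. Main Results

Our sufficient condition uses the full $2\times2$ matrix $G$ in place of the scalar transfer function of [1], and it is proved directly.

**Theorem 1.** *Suppose that $D\ge d$, the plant is stable, and $\|G\|_\infty<\gamma$. Then the system is robustly mean square stable for $\mathcal W(d,D)$.*

**Theorem 2.** *Suppose that $d\ge8D+13$ and that the plant is stable with $G\not\equiv0$. Let there be three hidden modes with any prescribed common loss rate $\kappa>0$. For all $\delta_1>0$ and $c>0$, there is a Hamiltonian (1) of width at most $d$ such that*

$$\int_0^T\langle ww^*\rangle\,dt\le\delta_1T \tag{5}$$

*for all $T>0$ and all $D$-level probes, whereas its interconnection with the plant satisfies*
$$\liminf_{T\to\infty}\frac1T\int_0^T\langle x^Tx\rangle\,dt\ge c.$$
*Hence the system is not robustly mean square stable for $\mathcal W(d,D)$, whatever the values of $\gamma>0$ and $\delta_1>0$.*

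Each Hamiltonian in Theorem 2 has bounded $w$, so it is the uniform constant in Definition 3 which fails. The next result gives an individual unstable system.

**Theorem 3.** *Let there be three hidden modes with loss rate $\kappa>0$ and one lossless hidden mode. There is a time independent Hamiltonian (1), a direct sum of finite blocks, with the following properties.*

1. *For every finite $D$ and every $\delta_1>0$, there is a $\delta_0$ such that $\int_0^T\langle ww^*\rangle dt\le\delta_1T+\delta_0$ for all $T$ and all $D$-level probes. In particular, $\frac1T\int_0^T\langle ww^*\rangle dt\to0$ for every probe.*
2. *For every stable plant with $G\not\equiv0$, we have $\limsup_{T\to\infty}\frac1T\int_0^T\langle x^Tx\rangle dt=\infty$.*

The assumption $G\not\equiv0$ cannot be removed. The free Heisenberg evolutions $z^0_\alpha(t)$ satisfy
$$[z_\beta^0(t),z_\alpha^0(s)]=iE_\beta e^{A(t-s)}\Theta E_\alpha^T,\qquad t\ge s.$$
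If $G\equiv0$, they all commute, and the plant acts on the uncertainty as a classical random drive.

### A. Probes with $D\ge d$

**Lemma 1.** *If $f\in\mathcal W(d,d)$, then (4) holds with the same constants when the uncertainty is connected to the plant.*

*Proof:* We construct probes which maintain an approximate purification of the conditional state of the hidden modes. Fix $T$. Pad each block to size $d$ with states on which $H_b$, $w$ and the $L_{b,i}$ vanish. Choose $\ell\ge1$ with $\sum_iL_{b,i}^*L_{b,i}\le\ell^2$ on $\mathcal S$.

For a record $\omega$ on $[0,t]$, let $\varrho$ be the unnormalized state of the plant and the hidden modes. It is supported on one block, which is determined by $\omega$. Its second moments are finite because $w$ is bounded. With $\operatorname{Tr}_a$ denoting the trace over the plant, define
$$\rho=\operatorname{Tr}_a\varrho,\qquad Y=\operatorname{Tr}_a(z\varrho),\qquad \zeta=\operatorname{Tr}(zz^*\varrho).$$
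Between counts,

$$\dot\rho=-i\big(\tilde H\rho-\rho\tilde H^*+[w^*,Y]+[w,Y^*]\big). \tag{6}$$

Also,
$$\begin{bmatrix}\rho&Y\\Y^*&\operatorname{Tr}_a(z^*\varrho z)\end{bmatrix}\ge0,$$
and the same holds with $z$ and $z^*$ interchanged. Hence $Y=\rho^{1/2}Y_0\rho^{1/2}$ for some matrix $Y_0$, and

$$\operatorname{Tr}(Y^*R^{-1}Y)\le\zeta\quad\text{whenever }R\ge\rho,\ R>0. \tag{7}$$

Represent a vector of the hidden modes and the probe by a $d\times d$ matrix $\Phi$, whose reduced state is $\Phi\Phi^*$. Our probe starts in a pure state, uses no instruments and no Hamiltonian of its own, and sets $z=X^T$. Then

$$\dot\Phi=-i(\tilde H\Phi+w^*\Phi X+w\Phi X^*). \tag{8}$$

This evolution is contractive in $\|\cdot\|_2$.

To specify $X$, fix $\varepsilon>0$ and put $\varepsilon_k=\varepsilon(2\ell)^{2k}$. Let $R$ solve (6) with the same $Y$. Start it at $\rho(0)+\varepsilon_0I$, and at the $k$th count replace it by $L_{b,i}RL_{b,i}^*+\varepsilon_kI$. The difference $R-\rho$ solves the homogeneous equation between counts. Hence, after $k$ counts,
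$$R\ge\rho+\varepsilon_ke^{-\ell^2T}I.$$

Next we construct $\Psi$ with $\Psi\Psi^*=R$. At the $k$th count, write $L_{b,i}\Psi=R_0^{1/2}U$ with $R_0\ge0$ and $U$ unitary, and restart $\Psi$ at $(R_0+\varepsilon_kI)^{1/2}U$. Initialize it in the same way from $\Phi(0)$, with $k=0$. These corrections have norm at most $\sqrt{d\varepsilon_k}$. Between counts, let
$$\dot\Psi=-i(\tilde H+w^*YR^{-1}+wY^*R^{-1})\Psi.$$
Then $\Psi\Psi^*$ and $R$ solve the same linear equation, so they agree.

The probe uses $X=\Psi^{-1}Y(\Psi^*)^{-1}$, which is a function of the record. With this choice $\Psi$ solves (8). By (7) and the lower bound on $R$,

$$\|\Psi X^*\|_2^2\le\zeta,\qquad \|X\|\le\min\Big\{\|Y_0\|,\ \sqrt{\zeta e^{\ell^2T}/\varepsilon_k}\Big\}. \tag{9}$$

Contractivity shows that the actual vector $\Phi$ satisfies
$$\|\Phi-\Psi\|_2\le\sum_{j\le k}\ell^{k-j}\sqrt{d\varepsilon_j}\le2\sqrt{d\varepsilon_k}.$$
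With $\tilde n$ channels, the records with $k$ counts have measure $(\tilde nt)^k/k!$. Thus $\Phi-\Psi\to0$ in $L^2(dt\,d\omega)$ as $\varepsilon\to0$.

By (9), $\|(\Phi-\Psi)X^*\|_2^2$ tends to zero pointwise and is bounded by the integrable function $4de^{\ell^2T}\zeta$. Hence its integral tends to zero. Since $\|w^*\Psi\|_2^2\ge\operatorname{Tr}(ww^*\rho)$, we obtain
$$\liminf_{\varepsilon\to0}\iint\|w^*\Phi\|_2^2\ge\iint\operatorname{Tr}(ww^*\rho),\qquad \limsup_{\varepsilon\to0}\iint\|\Phi X^*\|_2^2\le\iint\zeta.$$
The integrals on the left are those of (4) for the probe, and the integrals on the right are those for the plant. $\square$

*Proof of Theorem 1.* Given Lemma 1, we use a Lyapunov argument of the type in [1]. By the strict bounded real lemma [14], there are a real matrix $P>0$ and $\varepsilon>0$ with
$$A^TP+PA+PBB^TP+\gamma^{-2}E^TE\le-\varepsilon I.$$
Let $[y_1\ y_2]=x^TPB$ and $y=y_1+iy_2$. The perturbation contributes $yw^*+wy^*\le yy^*+ww^*$ to the generator $\mathcal G(x^TPx)$. The operators $yy^*$ and $zz^*$ differ by constants from $x^TPBB^TPx$ and $x^TE^TEx$. Therefore
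$$\mathcal G(x^TPx)+\varepsilon x^Tx\le ww^*-\gamma^{-2}zz^*+\lambda_0,$$
where $\lambda_0\ge0$ is independent of $f$. Integrating and applying Lemma 1 gives Definition 3 with $c=(\delta_1+\lambda_0)/\varepsilon$. $\square$

### B. A Test Which Separates the Plant from Small Probes

From now on, $N=D+1$ and $d=8N+5=8D+13$. Write $n_i=b_i^*b_i$. Mode 1 is a *clock*, and mode 3 is a *flag*, which is *up* when $n_3=1$.

Let $\mathcal K$ be the space of modes 2 and 3 with $n_2\le4N+1$ and $n_3\le1$. It has dimension $d-1$ and holds fewer than $d/2$ photons. The state $(n_2,n_3)=(0,1)$ is called *ready*, and the span of $(0,0)$ and $(1,0)$ is called *dead*. All other Fock states of $\mathcal K$ hold at least two photons.

A *program* is a Hamiltonian $\sum_{m=2}^{M-1}|m\rangle\langle m|\otimes f_m$, where $|m\rangle$ is a clock level and each $f_m$ has the form (1) on $\mathcal K$. It is started in $|M-1,0,0\rangle$. Since it commutes with $n_1$, the clock descends with independent exponential holding times of rates $\kappa m$, whatever the exosystem. Given these times, the remaining system evolves under the successive $f_m$ and its own losses.

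Programs are assembled from the following segments of consecutive levels.

- A *pulse* of length $h$ with generator $X$ has $f_m=\kappa mX/h$ on $h$ levels. Its area $\theta$, the time integral of the coefficient of $X$, is the mean of $h$ independent unit exponential variables.
- A *gate* for a self-adjoint unitary $U$ on $\mathcal K$ is a pulse with $X=\frac\pi2(I-U)$. It satisfies $\mathbb E\|e^{-i\theta X}-U\|\le\pi h^{-1/2}$.
- A *delay* has $f_m=0$ for $m'<m\le\lceil m'e^{\kappa t_0}\rceil$. Its duration tends to $t_0$ in mean square as $m'\to\infty$.
- A *rest* has $f_m=0$ for $m'<m<(m'+1)/\epsilon$, where $1/\epsilon\ge2$ is an integer.

For the duration $\tau$ of a rest, the products of $m/(m+1)$ and of $m/(m+2)$ telescope to give

$$\mathbb Ee^{-\kappa\tau}=\epsilon,\qquad\mathbb Ee^{-2\kappa\tau}\le2\epsilon^2. \tag{10}$$

Identify the levels $2\le n_2\le4N+1$ with $\mathbb C^N\otimes\mathbb C^2\otimes\mathbb C^2$. The factors are called the *index*, the *coin* and the *pointer*, and $|+\rangle$ is the uniform superposition in any of them. Let $J=\operatorname{diag}(0,\dots,N-1)$ act on the index. Let $\Pi$ project onto coin value 0, and let $\Lambda$ project onto coin and pointer values both 1. These operators are zero for $n_2\le1$.

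The *test* has parameters $\alpha,\beta\in\{1,2\}$, $t_0$, $g\ne0$, $K$ and $h$. It consists of the following steps, in which all pulses have length $h$ except that of step 5.

1. A gate exchanges the ready state with $|+,+,+\rangle\otimes|n_3=0\rangle$.
2. A pulse with generator $KJz_\alpha$ writes the index into the exosystem.
3. A pulse with generator $-K\Pi Jz_\alpha$ reverses this if the coin is 0.
4. A delay follows.
5. A pulse of length one with generator $3N\Lambda\big(z_\beta/(Kg)-J\big)$ compares the response with the index.
6. A gate flips the flag if the coin is 0 and the index is $|+\rangle$, or if the coin is 1 and the pointer is $|+\rangle$.

The test *accepts* if the flag is up at its end. All its generators vanish on the dead space. To pass, an exosystem must record the index and yet be able to give it back coherently.

**Lemma 2.** *There is an $\eta\in(0,1/32]$, depending only on $D$, with the following property. If modes 2 and 3 are lossless and the gates are exact, then the test, started in the ready state, accepts any $D$-level probe with probability at most $1-8\eta$.*

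*Proof:* By convexity and refinement of the instruments, we may assume that conditional states are pure. Fix the holding times before step 5 and the record of the probe up to the end of step 2. At that time the coin and the pointer are still in $|+,+\rangle$. The index and the register are in a normalized state $\sum_j|j\rangle\otimes\psi_j$ with $\psi_j\in\mathbb C^D$. Put $p_j=\|\psi_j\|^2$. We describe subsequent evolutions by isometries from $\mathbb C^D$ to the register together with its later outcomes.

If the coin is 0, step 3 applies an isometry $V_j$ when the index is $j$, and there is no further interaction. The acceptance probability is
$$\frac1N\Big\|\sum_jV_j\psi_j\Big\|^2\le\frac1N\Big(\sum_j\sqrt{p_j}\Big)^2.$$

Suppose that the coin is 1, and let $\vartheta$ be $3N$ times the area of step 5. It is exponential with mean $3N$ and independent of the $\psi_j$. For pointer value $l$, the evolution from the end of step 2 to the end of step 5 is $e^{i\vartheta lj}U_l(\vartheta)$, where the isometry $U_l(\vartheta)$ does not depend on $j$. The acceptance probability is therefore
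$$\frac12+\frac12\sum_j\operatorname{Re}\langle\psi_j,F_j\psi_j\rangle,\qquad F_j=\mathbb E\big[e^{i\vartheta j}U_0(\vartheta)^*U_1(\vartheta)\big].$$

Here $U_0^*U_1$ is a $D\times D$ contraction, so $a_j=\|F_j\|\le1$. The density of $\vartheta$ modulo $2\pi$ is
$$\varphi(\vartheta)=\frac{e^{-\vartheta/(3N)}}{3N(1-e^{-2\pi/(3N)})}.$$
Thus $F_j=\int_0^{2\pi}e^{i\vartheta j}F(\vartheta)\,d\vartheta$ for a function with $\|F\|_2^2\le D\varphi^2$. Parseval's identity and the bound $s\coth s\le1+s^2/3$ give
$$\sum_ja_j^2\le2\pi D\int_0^{2\pi}\varphi^2=D\,\frac\pi{3N}\coth\frac\pi{3N}\le N-\frac12.$$

The total acceptance probability is at most
$$\frac1{2N}\Big(\sum_j\sqrt{p_j}\Big)^2+\frac14+\frac14\sum_jp_ja_j.$$
Maximize this over the compact set of probability vectors $p$ and vectors $a\in[0,1]^N$ with $\sum a_j^2\le N-\frac12$. The value 1 would require $p$ to be uniform and every $a_j$ to equal 1, which is excluded. Hence the maximum lies in $[3/4,1)$, and we call it $1-8\eta$. $\square$

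**Lemma 3.** *Let a stable plant with $G\not\equiv0$ and a number $\Xi>0$ be given. There are parameters of the test, a neighbourhood of the plant, and a level $m_0$ such that the following holds, with losses included. If the test is placed above level $m_0$ and started in the ready state, its acceptance probability is*

- *at most $1-6\eta$ for every $D$-level probe;*
- *at least $1-3\eta$ for every plant in the neighbourhood, in any state with $\langle x^Tx\rangle\le\Xi$.*

*Proof:* The impulse response is analytic and not identically zero. Hence we can choose $\alpha$, $\beta$ and $0<t_0<\eta/(\kappa d)$ with
$$g=E_\beta e^{At_0}\Theta E_\alpha^T\ne0.$$

Let $\tau$ be the duration of the test. Given the holding times, modes 2 and 3 produce a count with probability at most $\kappa d\tau/2$. By Duhamel's formula, the unnormalized vector with no such count differs from the lossless vector by at most $\kappa d\tau/4$. These bounds do not depend on the exosystem. Removing the two losses therefore changes the acceptance probability by at most $\kappa d\,\mathbb E\tau$. For any fixed $h$, this is below $\eta$ when $m_0$ is large.

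Making the gates exact changes the probability by at most $4\pi h^{-1/2}$, which is below $\eta$ for large $h$. Lemma 2 now gives the bound for probes.

For the plant, first take instantaneous pulses, unit areas in steps 1, 2, 3 and 6, and a delay of exactly $t_0$. If the coin is 0, steps 2 and 3 cancel and the test accepts. If the coin is 1, step 2 displaces $x$ by $Kj\Theta E_\alpha^T$, so that $z_\beta=z_\beta^0(t_0)+Kgj$ at step 5. The rejection probability is then
$$\mathbb E\Big\langle\sin^2\frac{\vartheta z_\beta^0(t_0)}{2Kg}\Big\rangle\le\frac{\mathbb E\vartheta^2\,\langle z_\beta^0(t_0)^2\rangle}{4K^2g^2}.$$
By (3), we can fix $K$ so that this is at most $\eta$ for all the states considered.

It remains to pass to the actual pulses, still without loss in modes 2 and 3. On each basis state of the index, coin and pointer, steps 2–5 drive a linear plant by a scalar force. In the interaction picture, they therefore act as a Weyl operator times a phase. Given the holding times, the acceptance probability is consequently a finite linear combination of values of the characteristic function $\langle e^{iv^Tx}\rangle$ of the initial plant state. These functions are Lipschitz in $v$ with the common constant $\sqrt\Xi$.

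The coefficients and the arguments $v$ are given by the gates and by integrals of the forces against continuous kernels built from $e^{At}$. They tend to their ideal values as the four areas tend to 1, the pulse durations tend to 0, the delay tends to $t_0$, and the plant tends to the given one. This convergence is uniform for bounded $\vartheta$. Taking first $h$ large, and then $m_0$ large and the neighbourhood small, thus costs at most $\eta$ in expected acceptance probability. Restoring the losses costs at most another $\eta$. $\square$

We next amplify this small gap without increasing the width. The loss in mode 2 clears the workspace between tests.

**Lemma 4.** *Let a stable plant with $G\not\equiv0$ and numbers $\Xi,\Gamma>0$ be given. There are a program, a neighbourhood of the plant, and numbers $P_+\ge\Gamma P_->0$ with the following property. When the clock reaches level 1, the flag is up with probability at most $P_-$ for every $D$-level probe. It is up with probability at least $P_+$ for every plant in the neighbourhood which starts with $\langle x^Tx\rangle\le\Xi$.*

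*Proof:* Choose $\epsilon$ so that $\mu=4d^2\sqrt\epsilon\le\eta^2$. The program begins with a pulse of length one whose generator flips the flag. It continues with $q$ rounds, each consisting of a rest followed by a test. All its remaining $f_m$ are zero.

After round $i$, let $u_i$ be the probability that the flag is up, and let $v_i\ge u_i$ be the probability of not being dead. The initial value $u_0=v_0$ does not depend on the exosystem. It tends to $\int_0^\infty e^{-\theta}\sin^2\theta\,d\theta=2/5$ as $M\to\infty$, so we may assume that $u_0\ge1/3$.

By (10), after the next rest the flag is up with probability $\epsilon u_i$. A union bound over pairs shows that at least two photons remain with probability at most $d^2\epsilon^2v_i$. Hence the probability $r_i$ of being ready satisfies
$$\epsilon u_i-d^2\epsilon^2v_i\le r_i\le\epsilon u_i.$$

Let $p$ be the acceptance probability of the next test on the normalized ready component. Dead states stay dead, so the positive operator which represents acceptance annihilates them. The triangle inequality for the other two components, which may be coherent with each other, gives
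$$\big|\sqrt{u_{i+1}}-\sqrt{pr_i}\big|\le d\epsilon\sqrt{v_i}.$$
It follows that

$$|u_{i+1}-p\epsilon u_i|\le\mu\epsilon v_i,\qquad v_{i+1}\le\epsilon(u_i+\mu v_i). \tag{11}$$

Suppose that Lemma 3 applies in every round. For a probe, (11) implies
$$u_{i+1}+\sqrt\mu\,v_{i+1}\le\epsilon(1-5\eta)(u_i+\sqrt\mu\,v_i),$$
and so $u_q\le2\epsilon^q(1-5\eta)^qu_0$. For a plant, induction using (11) gives

$$v_i\le2u_i,\qquad r_i\ge\epsilon u_i/2,\qquad u_i\ge\epsilon^i(1-4\eta)^iu_0. \tag{12}$$

To ensure that Lemma 3 does apply, choose the parameters of the tests in time order. Over the first $i$ tests, $\int\|w\|dt$ is a fixed linear combination of pulse areas, whose distribution is independent of the clock levels. Thus (3), applied for given holding times and then averaged, bounds the second moment of the plant before test $i+1$. Dividing by the lower bound on $r_i$ in (12) bounds the second moment on the ready component, independently of the levels. Use this bound in Lemma 3 to choose test $i+1$.

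Once all $q$ tests are chosen, intersect their neighbourhoods. Then place the segments on the clock from the last to the first, above all the required levels.

After the last test, the flag survives until level 1 with a positive probability which is independent of the exosystem. Hence we can take
$$\frac{P_+}{P_-}=\frac12\Big(\frac{1-4\eta}{1-5\eta}\Big)^q,$$
which exceeds $\Gamma$ for large $q$. $\square$

### C. The Destabilizing Uncertainties

*Proof of Theorem 2.* Fix $\alpha$ with $E_\alpha\ne0$. Every solution of $\dot{\bar x}=A\bar x+Q\Theta E_\alpha^T$ satisfies

$$\int_0^{1/\kappa}|\bar x|^2dt\ge c_2Q^2, \tag{13}$$

where $c_2>0$ depends only on the plant and $\kappa$. To see this, multiply the equation by $\sin(\pi\kappa t)$, integrate by parts, and apply the Cauchy–Schwarz inequality.

Take the program of Lemma 4 with $\Xi=8c_1^2$ and $\Gamma=512c/(c_2\kappa\delta_1)$. Define

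$$f=\nu\big(|M,0,0\rangle\langle0,0,0|+|0,0,0\rangle\langle M,0,0|\big)+Q\,|1\rangle\langle1|\otimes n_3z_\alpha+\sum_{m=2}^{M-1}|m\rangle\langle m|\otimes f_m, \tag{14}$$

where $n_3$ is restricted to $\mathcal K$. The blocks are $|m\rangle\otimes\mathcal K$ for $0\le m<M$, with $|M,0,0\rangle$ added to the block $m=0$. Thus $f$ has width at most $d$.

*The cycle.* From the vacuum, the system *waits* until mode 1 produces a count. This leaves it in $|M-1,0,0\rangle$ and starts a *run*, which ends when the clock reaches 0. Modes 2 and 3 then empty, and the next wait begins.

We may regard $n_2$ and $n_3$ as measured when the clock reaches 1. Indeed, components with different values remain orthogonal along every record until the next run, by which time the record determines the values. They contribute no cross terms to $\langle ww^*\rangle$ or $\langle x^Tx\rangle$.

During a wait, the state of the hidden modes is proportional to $|0,0,0\rangle-iy|M,0,0\rangle$, where
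$$\dot y=\nu(1+y^2)-\kappa My/2,\qquad y(0)=0.$$
For $\nu\le\kappa M/5$, the solution increases to the smaller equilibrium $y_*$, and $y\ge y_*(1-e^{-\kappa Mt/4})$. The count rate $\kappa My^2/(1+y^2)$ therefore increases to a limit $\lambda$. The waiting time is independent of the past and of the exosystem. Its density is at most $\lambda$, and its mean is at most $1/\lambda+8/(\kappa M)$. Any sufficiently small $\lambda>0$ is obtained by a choice of $\nu$.

*The bound for probes.* Outside the runs, $w=0$. Given the past at the start of a run, its expected contribution to $\int\langle ww^*\rangle dt$ is at most $c_3+P_-Q^2/\kappa$. Here $c_3$ accounts for the levels $m\ge2$ and depends only on the program. The expected number of runs starting in $[0,T]$ is at most $\lambda T$. Hence (5) holds with

$$\lambda=\frac{\delta_1}{c_3+P_-Q^2/\kappa}. \tag{15}$$

We take $Q$ large. Then this value of $\lambda$ is attainable, the mean length of a cycle is at most $2/\lambda$, and

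$$\lambda Q\le\frac14,\qquad\lambda Q^2\ge\frac{\kappa\delta_1}{2P_-}. \tag{16}$$

*The bound for the plant.* Let $\xi_k^2$ and $\hat\xi_k^2$ be the expected values of $x^Tx$ at the start and the end of run $k$. By (3) and the bound on the waiting density,
$$\hat\xi_k\le c_1\xi_k+c_4Q,\qquad\xi_{k+1}\le c_1\Big(\sqrt{\lambda/(2c_0)}\,\hat\xi_k+1\Big),$$
where $c_4$ is independent of $Q\ge1$. For large $Q$, it follows that $\hat\xi_k\le3c_4Q$ for all but finitely many $k$. We may also assume that $3c_4Qe^{-c_0Q}\le1$.

For $k\le\lambda T/16$, let $\mathcal E_k$ be the event that run $k$ starts before $T/2$, after a wait longer than $Q$. Markov's inequality and (16) give $\Pr(\mathcal E_k)\ge1/2$. Apart from finitely many $k$, (3) shows that the second moment at the start of the run, restricted to $\mathcal E_k$, is at most $4c_1^2$. Conditionally on $\mathcal E_k$ it is at most $\Xi$, so Lemma 4 applies.

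Given $\mathcal E_k$, the flag is up on arrival at level 1 with probability at least $P_+$. With probability $e^{-2}$, neither the clock nor the flag then emits for a time $1/\kappa$. The distribution of the length of a run is fixed, and $e^{-2}>1/8$. Hence, for large $T$, all of this occurs before $T$ with conditional probability at least $P_+/8$.

On such an interval, the conditional mean of $x$ satisfies (13). Summing over $k$ and using (16), we obtain
$$\liminf_{T\to\infty}\frac1T\int_0^T\langle x^Tx\rangle dt\ge\frac\lambda{16}\cdot\frac12\cdot\frac{P_+}8\,c_2Q^2\ge\frac{c_2\kappa\delta_1\Gamma}{512}=c.\qquad\square$$

*Proof of Theorem 3.* For fixed numbers of modes and fields, the stable plants with $G\not\equiv0$ form an open subset of a Euclidean space. Hence all such plants are covered by an increasing sequence of compact sets $\mathcal C_r$.

For each $r$, take constants in (3) which are valid on $\mathcal C_r$. Apply Lemma 4 at each point of $\mathcal C_r$ with $D=r$, $\Gamma=r^2$ and $\Xi=8c_1^2$. Shrink each neighbourhood so that one row $E_\alpha$ is nonzero throughout it, and select a finite subcover. List all the resulting programs in order of $r$, and let $r_k$ be the value of $r$ for the $k$th program.

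Let $f^{(k)}$ consist of the last two terms of (14) for this program, with amplitude $Q_k$. Define $\lambda_k$, and hence $\nu_k$, by (15) with $\delta_1=1/r_k$. Using the lossless mode as a counter, put
$$f=\sum_{k\ge1}\Big[\nu_k\big(|M_k,0,0,k\rangle\langle0,0,0,k-1|+|0,0,0,k-1\rangle\langle M_k,0,0,k|\big)+f^{(k)}\otimes|k\rangle\langle k|\Big].$$
This is a direct sum of finite blocks, and it runs each program once, in order. We take $\lambda_k\le1$. Then almost surely only finitely many runs start in a bounded interval, and the counting representation defines the evolution for all time.

Given $D$ and $\delta_1$, only finitely many $k$ have $r_k<\max(D,1/\delta_1)$. These runs contribute at most a constant $\delta_0$ to $\int\langle ww^*\rangle dt$. Each later run, once started, contributes at most $\delta_1/\lambda_k$ in expectation. It starts before $T$ with probability at most $\lambda_k$ times the expected time spent waiting for it in $[0,T]$. These times sum to at most $T$, which proves part 1.

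For part 2, choose the $Q_k$ successively. With $T_k=16/\lambda_k$, take $Q_k$ so large that (16) holds and:

- the mean starting time of run $k$ is at most $2/\lambda_k$;
- run $k$ lasts longer than $T_k/2$ with probability less than $P_+/100$, where $P_+$ belongs to program $k$;
- $e^{-c_0Q_k}\hat\xi_{k-1}\le1$ for all plants in $\mathcal C_{r_k}$ and all initial states with $\langle x^Tx\rangle\le r_k$, where $\hat\xi_0=\xi(0)$.

The last requirement can be met by (3), since the earlier runs are already fixed.

Now fix a plant and its initial state. For every large $r$, the plant lies in $\mathcal C_r$ and in the neighbourhood of some program $k$ with $r_k=r$. The final estimate in the proof of Theorem 2, applied to this one run, gives
$$\frac1{T_k}\int_0^{T_k}\langle x^Tx\rangle\,dt\ge\frac{c_2\kappa r}{512}.$$
Here $c_2$ is the least of the constants in (13) for the nonzero rows of $E$, so it is independent of $r$. Since $T_k\to\infty$, this proves part 2. $\square$

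## IV. Illustrative Example

Take as the plant the fundamental mode of the linearized optical parametric amplifier in [1], with $z=a$. Let $\kappa_a$ be its loss rate, $\chi$ the nonlinear coefficient, and $\bar a,\bar b$ the steady state amplitudes. The matrix $A$ is symmetric, with eigenvalues $-\kappa_a/2\pm\chi|\bar b|$. For $\kappa_a>2\chi|\bar b|$,
$$G(s)=(sI-A)^{-1}\Theta,\qquad\|G\|_\infty=\frac2{\kappa_a-2\chi|\bar b|}.$$

In [1], the uncertainty is a linear second harmonic mode with $w=-2i\chi\bar a^*b$. Its gain for classical drives is $1/\gamma=8\chi^2|\bar a|^2/\kappa_b$. Completing a square gives the operator inequality
$$\mathcal G(b^*b/\gamma)+ww^*\le\gamma^{-2}z^*z+4\chi^2|\bar a|^2.$$
Since $a^*a\le aa^*$, the same gain is valid in closed loop. The classical calculation is therefore justified for this uncertainty.

Suppose instead that the hidden mode is saturable, so that $f$ involves only its lowest two levels and is otherwise unknown. By Theorem 1, it is enough to establish (4) for qubit probes and to check that
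$$\kappa_a>2\chi|\bar b|+2/\gamma.$$

Finally, suppose that there are three hidden modes with loss rate $\kappa_b$. Theorem 2 with $D=1$ gives uncertainties of width at most 21 whose average output power is arbitrarily small under every classical drive with counting feedback. Nevertheless, they make the average photon number of the amplifier arbitrarily large. This holds however large $\kappa_a$ is, and even when the pump is switched off. Width 29 is enough to defeat all qubit probes.

## V. Conclusions

The class of exosystems in the QSIQC of [1] cannot be reduced to classical drives, or even to the union of all the finite dimensional probes considered here. This holds for every stable plant with a nonzero transfer function. For affine perturbations of width at most $d$ on three lossy modes, and under the strict bounded real condition, the least probe dimension which certifies robust stability through (4) lies between $(d-13)/8$ and $d$.

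We have not determined the exact constant in this range. The counterexamples are worst case Hamiltonians rather than polynomials of low degree. The lower bounds do not cover probes which drive the input fields of the hidden modes, or which measure their outputs other than by photon counting.
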